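\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}

\newcommand{\DC}{\mathrm{DC}}
\newcommand{\DS}{\mathrm{DS}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\pr}[1]{\mathbb{P}\left[#1\right]}

\title{Counting Distinct Elements Under Person-Level Differential Privacy\\ with Small Deletion Radius in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how accurately a polynomial-time algorithm can count distinct elements under person-level $\varepsilon$-differential privacy, when its answer must be a lower bound with confidence $1-\beta$. Let $N$ be a public bound on the size of the dataset and let $k=\Theta(\ln(N/\beta)/\varepsilon)$. With unlimited time, the error can be kept within the largest number of elements lost by deleting $O(k)$ people. We call this number of people the \emph{radius}. The efficient approach of bounding each person's contribution has radius $\Omega(N^{1/4})$.

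We give a polynomial-time algorithm with radius $\exp\big((1+o(1))\sqrt{\ln N\ln k}\big)=N^{o(1)}$ whenever $k=N^{o(1)}$. It also handles distinct counts over joins of constant width. Without joins, and for such $k$, it runs in time $N^{1+o(1)}$.

We also prove two conditional lower bounds. Assuming the hypergraph dense-versus-random conjecture, the best polynomial-time radius at $\varepsilon=N^{-\gamma}$ and $\beta=1/10$ is $N^{\sqrt\gamma\pm O(\gamma)}$ for small constant $\gamma$, and our algorithm attains it. Assuming the randomized Exponential Time Hypothesis, the radius at $\varepsilon=1$ and $\beta=1/N$ cannot be reduced to $\exp((\ln N)^{1/3-\eta})$ in polynomial time for any $\eta>0$.
\end{abstract}

\section{Introduction}

Suppose that each person $i$ holds a finite set $u_i$ of elements, such as the words they have written or the websites they have visited. We wish to publish
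\[
\DC(D):=\Big|\bigcup_i u_i\Big|
\]
under person-level differential privacy (DP) \cite{DMNS06}, which protects the whole of each set $u_i$. One extra person can raise this count by any amount. For this reason Knop and Steinke \cite{KS23} posed the task as that of releasing a lower bound on $\DC(D)$ that holds with probability $1-\beta$ and is as large as possible.

There is a natural benchmark for this task. Write $D-S$ for the dataset without the people in $S$, and define the \emph{down sensitivity}
\[
\DS_K(D):=\max_{|S|\le K}\ \DC(D)-\DC(D-S).
\]
An $\varepsilon$-DP algorithm cannot rule out that any given $j=\lfloor\ln(1/(3\beta))/\varepsilon\rfloor$ people are absent. On \emph{every} dataset, therefore, it must usually undercount by $\DS_j(D)$ (Lemma~\ref{lem:benchmark}). We measure an algorithm by how many deletions are needed to account for its error. Let $N$ be a public bound on the size $|D|:=\sum_i|u_i|$.

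\begin{definition}[Radius]
An algorithm $\M$ has \emph{radius} $K$, with failure probability $\beta$, if for all $D$ with $|D|\le N$,
\begin{equation}\label{eq:radius}
\pr{\DC(D)-\DS_K(D)\le\M(D)\le\DC(D)}\ge1-\beta .
\end{equation}
\end{definition}

Throughout, we set
\begin{equation}\label{eq:k}
k:=\Big\lceil\frac2\varepsilon\ln\frac{N+1}{\beta}\Big\rceil .
\end{equation}
The shifted inverse mechanism of Fang, Dong, and Yi \cite{FDY22} has radius $O(k)$. For $\beta\le1/N$ this meets the benchmark on every dataset, up to a constant factor in the number of people. However, its loss function is NP-hard to compute.

The algorithm of \cite{KS23} is efficient. It uses a maximum flow to compute $\DC(D;\ell)$, the largest count obtainable when everyone keeps at most $\ell$ elements, and adds noise of scale about $\ell/\varepsilon$. But its radius is polynomial in $N$. To see this, take $n$ people and give every pair of them one element that nobody else holds. Then $N=n(n-1)$ and $\DS_K(D)=\binom K2$, whereas $\DC(D;\ell)\le n\ell$. Every choice of $\ell$ incurs bias or noise of order at least $n$, so the radius is $\Omega(N^{1/4})$.

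The NP-hardness of one loss function does not show that this loss of accuracy is necessary. Our question is what radius can be achieved in polynomial time.

\subsection{Our Contributions}

Our algorithm works in a setting that includes joins. A \emph{query of width $c$} assigns to each dataset $D$ and element $x$ a family $\W_x(D)$ of \emph{witnesses}. Each witness is a nonempty set of at most $c$ people, and
\[
\W_x(D-S)=\{W\in\W_x(D):W\cap S=\emptyset\}.
\]
An element is \emph{present} if it has a witness, and $\DC(D)$ is the number of present elements. The input is the list of all witnesses, which has finite length $|D|:=\sum_x|\W_x(D)|$.

Width one is the problem above, with a witness $\{i\}$ whenever $x\in u_i$. Counting the distinct products sold in a marketplace, while protecting both buyers and sellers, has width two. More generally, the model covers counting the distinct answers to any fixed union of select-project-join queries, provided each row refers to a bounded number of people and is deleted with any of them.

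\paragraph{From people to coalitions.}
We bound $\DS_j(D)$ by a linear program with a variable for each \emph{coalition} of at most $h$ people. First we record which sets a deletion of $j$ people must meet if it is to remove $x$.

\begin{definition}[Cores]\label{def:core}
A set $Z$ of at most $c$ people is a \emph{$j$-core} of $x$ if one of the following holds.
\begin{itemize}
\item $Z$ is a witness of $x$.
\item There are nonnegative weights on the $j$-cores $W\supsetneq Z$ of $x$, with total weight greater than $j$, such that each person outside $Z$ lies in sets of total weight at most $1$.
\end{itemize}
\end{definition}

This is a definition by downward induction on $|Z|$. For width one, the $j$-cores are the witnesses, together with $\emptyset$ if more than $j$ people hold $x$.

Fix $h\ge1$ and let $b:=4k$. For $0\le j\le2k$, let $R_j(D)$ be the value of the following program. The index $x$ ranges over present elements and $T$ over sets of at most $h$ people. All variables lie in $[0,1]$, and $y_\emptyset=1$.
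\begin{align}
\text{maximize}\quad&\textstyle\sum_x z_{x,\emptyset}\notag\\
\text{subject to}\quad& z_{x,T}\le y_T&&\text{for all $x$ and $T$,}\label{lp:link}\\
& z_{x,T}\le\textstyle\sum_{v\in W}z_{x,T\cup\{v\}}&&\text{for all $x$, all $|T|<h$, and all $j$-cores $W$ of $x$,}\label{lp:hit}\\
&\textstyle\sum_T b^{-|T|}\,y_T\le b/(b-j).\label{lp:budget}
\end{align}
Think of $y_T$ as indicating that all of $T$ is deleted, and of $z_{x,T}$ as indicating that $x$ is removed as well. The weights in \eqref{lp:budget} are chosen so that deleting one more person corresponds to increasing $j$ by one. This lets us use $R_j$ in place of $\DS_j$ in the shifted inverse mechanism, which gives Algorithm~\ref{alg:main}.

\begin{algorithm}[t]
\caption{Coalition Distinct Count Algorithm}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{DPCoalitionCount}{$D$; $N,\varepsilon,\beta,h$}
\For{$j\in\{0,\dots,2k\}$}\Comment{$k$ is given by \eqref{eq:k}.}
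\State $g_j(D)\gets\min\{N,\ \DC(D)-\lfloor R_j(D)\rfloor\}$.
\EndFor
\For{$\nu\in\{0,\dots,N\}$}
\State $\loss_D(\nu)\gets$ the least $i\in\{0,\dots,k\}$ with $g_{k+i}(D)\le\nu\le g_{k-i}(D)$, or $k+1$ if none exists.
\EndFor
\State\Return $\nu\in\{0,\dots,N\}$ with probability proportional to $\exp(-\varepsilon\cdot\loss_D(\nu)/2)$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Guarantees of the Coalition Algorithm]\label{thm:main}
Fix a constant width $c$. Let $\varepsilon\in(0,1]$ and $\beta\in(0,\frac13]$, and let $N\ge2$ and $h\ge1$ be integers. Let $\M$ denote Algorithm~\ref{alg:main}.
\begin{itemize}
\item \textbf{Privacy:} $\M$ is $\varepsilon$-DP on all datasets, whatever their size.
\item \textbf{Lower and upper bounds:} $\M$ satisfies \eqref{eq:radius} with radius
\begin{equation}\label{eq:K}
K=4h\,(4ck)^h+c\cdot c!\,(2k)^{c+1}N^{1/h}.
\end{equation}
If $c=1$, then on the same event of probability at least $1-\beta$ we also have $\M(D)\ge\max_{\ell\in\mathbb N}\big(\DC(D;\ell)-4k\ell\big)$.
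\item \textbf{Computational efficiency:} If $|D|\le N$, the running time is polynomial in $N$ and $k^h$. For $c=1$ it is $k\cdot\big(N(4k)^h\big)^{1+o(1)}$.
\end{itemize}
\end{theorem}

To balance the two terms of \eqref{eq:K}, take $h=\lceil\sqrt{\ln N/\ln(4ck)}\,\rceil$. The running time is then polynomial in $N$ and $k$, with an exponent that does not depend on $\varepsilon$ or $\beta$. The radius becomes
\begin{equation}\label{eq:Kopt}
K=O(k^{c+1})\cdot\exp\Big(\sqrt{\ln N\cdot\ln(4ck)}\Big).
\end{equation}
If $k=N^{o(1)}$, this is $\exp\big((1+o(1))\sqrt{\ln N\ln k}\big)=N^{o(1)}$, and the running time for width one is $N^{1+o(1)}$. The bound in terms of $\DC(D;\ell)$ means that we also keep the accuracy guarantee of \cite{KS23} for $\ell_{\max}=N$, up to constants.

\paragraph{Why coalitions help.}
In the example of pairs, the program with $h=1$ can delete a $k/n$ fraction of every person, and so claims to remove $\Omega(kn)$ elements. With $h=2$, each element needs its own variable $y_{\{u,v\}}$, and \eqref{lp:budget} caps the value at $16k^2$.

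In general, we give each element a small coalition as its ``fingerprint.'' All elements with the same fingerprint can be removed using a common pool of about $N^{1/h}$ people. Rounding independently in each pool turns a fractional solution into an actual deletion. The pool size enters only through a deviation term, so the two terms of \eqref{eq:K} are added rather than multiplied. This gives the leading constant $1$ in the exponent of \eqref{eq:Kopt}.

\paragraph{Optimality of the exponent.}
That constant is the best possible in a bound that holds for all $\varepsilon$, assuming a conjecture of Chlamt\'a\v{c}, Dinitz, and Makarychev \cite{CDM17}.

\begin{theorem}[Matching Lower Bound]\label{thm:dvr}
Assume Conjecture~\ref{conj:dvr}. Fix $\gamma\in(0,1/36)$, and let $\varepsilon=N^{-\gamma}$ and $\beta=1/10$. No $\varepsilon$-DP algorithm for width one runs in time $N^{O(1)}$ and has radius $N^{\sqrt\gamma-5\gamma}$ for all large $N$.
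\end{theorem}

For these parameters, \eqref{eq:Kopt} is $N^{\sqrt\gamma+2\gamma+o(1)}$. So, under the conjecture, the best radius is $N^{\sqrt\gamma\pm O(\gamma)}$ in polynomial time, while unlimited time gives $N^{\gamma+o(1)}$.

\paragraph{A lower bound from worst-case hardness.}
A superpolynomial gap in the radius also occurs at larger values of $\varepsilon$. It follows from the Exponential Time Hypothesis (ETH).

\begin{theorem}[Lower Bound Under ETH]\label{thm:eth}
Assume randomized ETH and fix $\eta>0$. Let $(\varepsilon,\beta)$ be either $(1,1/N)$ or $(1/\ln N,1/10)$. No $\varepsilon$-DP algorithm for width one runs in time $N^{O(1)}$ and has radius $\exp((\ln N)^{1/3-\eta})$ for all large $N$.
\end{theorem}

In both settings, unlimited time gives radius $O(\ln^2N)$, and our algorithm gives $\exp((\ln N)^{1/2+o(1)})$. We do not close the gap between the exponents $1/3$ and $1/2$. Both lower bounds use the requirement that the output be a lower bound on the count, and neither applies when $\varepsilon$ and $\beta$ are both constant. Our results are asymptotic, and we have not evaluated the algorithm experimentally.

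Appendix~\ref{app:proofs} contains the proofs and Appendix~\ref{app:flow} the fast implementation.

\section{Related Work}

Knop and Steinke \cite{KS23} studied person-level distinct counting using contribution bounds and maximum flow. The R2T mechanism \cite{DFYTM22} bounds contributions for general joins. For width one, our program is dual to a flow problem in which coalitions contribute the elements their members share. When $h=1$ this is essentially the flow of \cite{KS23}.

The closest work to ours is the shifted inverse mechanism \cite{FDY22}, from which we take the form of the guarantee \eqref{eq:radius} and the selection step of Algorithm~\ref{alg:main}. That paper also gives a polynomial-time approximate version for distinct counts. We know of no published polynomial-time algorithm with radius $N^{o(1)}$, even for width one. Replacing an intractable loss by a convex relaxation of low sensitivity is an established technique \cite{FDY22,HKMN23}. Our contribution is the particular relaxation and its rounding.

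Linder, Raskhodnikova, Smith, and Steinke \cite{LRSS25} obtain down-sensitivity guarantees for arbitrary black-box functions, using superpolynomial time. Brown, Linder, Majid, and Singhal \cite{BLMS26} give efficient algorithms for monotone functions, with accuracy stated in terms of random subsamples. Both papers prove query lower bounds. Those bounds do not apply to an explicit function such as $\DC$.

For width one, computing $\DS_K$ is the densest $K$-subhypergraph problem. Chlamt\'a\v{c}, Dinitz, and Makarychev \cite{CDM17} give a non-private approximation algorithm for its minimization version, using the log-density framework of \cite{BCCFV10}. The exponent $\sqrt\gamma$ is the one predicted by that framework, and Theorem~\ref{thm:dvr} is a short adaptation of their hardness argument. Our program is a fragment of the Sherali--Adams hierarchy \cite{SA90}. The fingerprints resemble the degree-based steps of \cite{CDM17} and the container method of Kleitman and Winston \cite{KW82}. Cores are a fractional version of the sunflower kernel for hitting set \cite{FG06}.

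The reduction in Theorem~\ref{thm:eth} uses the randomized graph product \cite{BS92} and takes cliques as hyperedges. Manurangsi, Rubinstein, and Schramm \cite{MRS21} used these ingredients to show that densest subhypergraph is hard to approximate, under a strong planted clique assumption. See \cite{ALLS24} for a related result under the same assumption, and \cite{Man17,CCK17} for graph products in ETH-type hardness of densest subgraph. We need a different soundness argument, because we start from a worst-case formula and must control sets superpolynomially larger than the planted one.

\section{Technical Background}

Two datasets are \emph{neighboring} if one is obtained from the other by deleting one person.

\begin{definition}[Differential Privacy \cite{DMNS06}]
A randomized algorithm $\M$ is $\varepsilon$-DP if $\pr{\M(D)\in E}\le e^\varepsilon\,\pr{\M(D')\in E}$ for all neighboring $D,D'$ and all events $E$.
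\end{definition}

\begin{lemma}[Exponential Mechanism \cite{MT07}]\label{lem:em}
Suppose that $|\loss_D(\nu)-\loss_{D'}(\nu)|\le1$ for all neighboring $D,D'$ and all $\nu$ in a fixed finite set. Then sampling $\nu$ with probability proportional to $\exp(-\varepsilon\cdot\loss_D(\nu)/2)$ is $\varepsilon$-DP.
\end{lemma}

As is customary, we treat this sampling as exact and as taking linear time. The benchmark in the introduction is a standard consequence of group privacy.

\begin{lemma}[Unavoidable Error]\label{lem:benchmark}
Let $\M$ be $\varepsilon$-DP, with $\pr{\M(D)>\DC(D)}\le\beta$ whenever $|D|\le N$. If $\beta e^{\varepsilon j}\le\frac13$, then $\pr{\M(D)\le\DC(D)-\DS_j(D)}\ge\frac23$ whenever $|D|\le N$.
\end{lemma}
\begin{proof}
Let $S$ attain $\DS_j(D)$. Applying DP at most $j$ times gives
\[
\pr{\M(D)>\DC(D-S)}\le e^{\varepsilon j}\,\pr{\M(D-S)>\DC(D-S)}\le\tfrac13.\qedhere
\]
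\end{proof}

A \emph{sunflower} is a family of sets whose pairwise intersections all coincide.

\begin{lemma}[Sunflowers \cite{ER60}]\label{lem:sunflower}
For $j\ge1$, any family of more than $c!\,j^c$ sets of size $c$ contains a sunflower with $j+1$ members.
\end{lemma}

Finally we state the two hardness assumptions.

\begin{conjecture}[Hypergraph Dense Versus Random {\cite[Conjecture 1.5]{CDM17}}]\label{conj:dvr}
Fix an integer $r$ and constants $0<\alpha'<\alpha<r-1$. Let $j=j(n)$ satisfy $j^{1+\alpha'}\le n^{(1+\alpha)/2}$. No randomized polynomial-time algorithm distinguishes, with high probability, between the following $r$-uniform hypergraphs on $n$ vertices.
\begin{itemize}
\item \emph{Random:} each hyperedge is included independently with probability $n^{\alpha-(r-1)}$.
\item \emph{Dense:} the hypergraph is chosen adversarially, and some $j$ vertices span a subhypergraph of average degree at least $j^{\alpha'}$.
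\end{itemize}
\end{conjecture}

\emph{Randomized ETH} asserts that, for some $\delta_0>0$, no bounded-error algorithm decides 3-SAT on $n$ variables in time $O(2^{\delta_0n})$. The sparsification lemma \cite{IPZ01} and PCPs of quasilinear size \cite{Din07} give the following consequence.

\begin{lemma}[Gap 3-SAT \cite{IPZ01,Din07}]\label{lem:pcp}
There is a constant $\xi\in(0,1)$ such that the following holds under randomized ETH, for every $\eta>0$. No bounded-error algorithm with running time $2^{O(m^{1-\eta})}$ distinguishes satisfiable 3-CNF formulas with $m$ clauses from those in which every assignment satisfies at most $(1-\xi)m$ clauses.
\end{lemma}

\appendix
\section{Proofs}\label{app:proofs}

\subsection{The Algorithm}

\begin{lemma}[Properties of Cores]\label{lem:cores}
Let $D'=D-\{p\}$, and fix an element $x$.
\begin{enumerate}
\item[(a)] Every $j$-core is a subset of a witness. Every $(j+1)$-core is a $j$-core. Every $j$-core in $D'$ is a $j$-core in $D$.
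\item[(b)] If $Z$ is a $(j+1)$-core in $D$ and $p\notin Z$, then $Z$ is a $j$-core in $D'$.
\item[(c)] For $j\ge1$, there are at most $c!\,j^c$ inclusion-minimal $j$-cores.
\end{enumerate}
\end{lemma}
\begin{proof}
Each claim in (a) follows directly from Definition~\ref{def:core}, by downward induction on the size of the set.

We prove (b) by the same induction. If $Z$ is a witness in $D$, then it is a witness in $D'$. Otherwise take the weights that certify $Z$, whose total exceeds $j+1$. Since $p\notin Z$, the sets containing $p$ have total weight at most $1$. The remaining sets are $j$-cores in $D'$ by induction, and their total weight exceeds $j$. So they certify $Z$ in $D'$.

For (c), suppose there are more. Pad each minimal core to size $c$ with dummy people of its own. By Lemma~\ref{lem:sunflower}, some $j+1$ minimal cores form a sunflower, with common intersection $Z$. No minimal core contains another, so each of them strictly contains $Z$. Giving each weight $1$ shows that $Z$ is a $j$-core, which contradicts minimality.
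\end{proof}

\begin{lemma}[Sensitivity of $R_j$]\label{lem:sens}
We have $0=R_0(D)\le R_1(D)\le\dots\le R_{2k}(D)\le\DC(D)$. Moreover, let $D'=D-\{p\}$ and $\Delta=\DC(D)-\DC(D')$. Then for $0\le j<2k$,
\[
R_j(D)\le R_j(D')+\Delta\le R_{j+1}(D).
\]
\end{lemma}
\begin{proof}
The empty set is a $0$-core of every present element, so \eqref{lp:hit} gives $R_0=0$. Increasing $j$ relaxes \eqref{lp:budget} and, by Lemma~\ref{lem:cores}(a), adds no constraint of type \eqref{lp:hit}. The objective never exceeds $\DC(D)$. This proves the first sentence.

Take an optimal solution for $(D,j)$. Discard the sets containing $p$ and the $\Delta$ elements absent from $D'$. By Lemma~\ref{lem:cores}(a), what remains is feasible for $(D',j)$. The objective drops by at most $\Delta$, which gives the first inequality.

Now take an optimal solution $(y',z')$ for $(D',j)$. For each of the $\Delta$ elements absent from $D'$, set $z'_{x,\emptyset}=1$, and set $z'_{x,T}=0$ for $T\ne\emptyset$. Define
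\[
y_T:=y'_{T\setminus\{p\}},\qquad z_{x,T}:=z'_{x,T\setminus\{p\}}.
\]
The objective is $R_j(D')+\Delta$. We check feasibility for $(D,j+1)$. Constraint \eqref{lp:link} is inherited.

For \eqref{lp:hit}, let $W$ be a $(j+1)$-core of $x$ in $D$. If $p\in W$, the constraint holds because $z_{x,T}=z_{x,T\cup\{p\}}$. If $p\notin W$, then $W$ is a $j$-core in $D'$ by Lemma~\ref{lem:cores}(b). In particular $x$ is present in $D'$, and the constraint is the one that $z'$ satisfies at $T\setminus\{p\}$.

Finally, \eqref{lp:budget} holds because
\[
\sum_Tb^{-|T|}y_T\le\Big(1+\frac1b\Big)\frac b{b-j}\le\frac b{b-j-1},
\]
where the last step is the inequality $(b+1)(b-j-1)\le b(b-j)$.
\end{proof}

For a given $j\in\{1,\dots,2k\}$, let $O_x$ be the union of the minimal $j$-cores of $x$. Lemma~\ref{lem:cores}(c) gives
\[
|O_x|\le w:=c\cdot c!\,(2k)^c .
\]

\begin{lemma}[Sparse Solutions]\label{lem:sparse}
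Some optimal solution has $z_{x,T}=0$ whenever $T\not\subseteq O_x$.
\end{lemma}
\begin{proof}
Set these variables to zero in any optimal solution. The objective is unchanged. The only constraints that could be affected are those of type \eqref{lp:hit} with $T\subseteq O_x$. They are implied by the constraints for minimal cores, and those involve only subsets of $O_x$.
\end{proof}

\begin{lemma}[Rounding]\label{lem:round}
If $|D|\le N$ and $K$ is given by \eqref{eq:K}, then $\lfloor R_{2k}(D)\rfloor\le\DS_K(D)$.
\end{lemma}
\begin{proof}
Let $j=2k$ and fix an optimal solution as in Lemma~\ref{lem:sparse}. The right side of \eqref{lp:budget} is $2$ and $y_\emptyset=1$, so
\begin{equation}\label{eq:mass}
\sum_{T\ne\emptyset}y_T\le b^h .
\end{equation}
Whenever $|T|<h$ and $z_{x,T}>0$, define
\[
X(x,T):=\{v: z_{x,T\cup\{v\}}\ge z_{x,T}/c\}.
\]
By \eqref{lp:hit}, this set meets every witness of $x$. Deleting it therefore removes $x$.

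\textbf{Pools.} Let $\kappa=(N+1)^{1/h}$. For a set $T$ of people, define
\[
I(T):=\{x\text{ present}:T\subseteq O_x\},\qquad C(T):=\{v:|I(T\cup\{v\})|>|I(T)|/\kappa\}.
\]
Since $\sum_v|I(T\cup\{v\})|\le w\,|I(T)|$, we have $|C(T)|\le w\kappa$. Also, $T\subseteq C(T)$ whenever $I(T)\neq\emptyset$.

\textbf{Fingerprints.} Fix $x$ with $z_{x,\emptyset}>0$, and start from $T=\emptyset$. While $|T|<h$ and $X(x,T)\not\subseteq C(T)$, add to $T$ one person from $X(x,T)\setminus C(T)$.

Each step retains at least a $1/c$ fraction of $z_{x,T}$. So $z_{x,T}$ stays positive, and hence $x\in I(T)$ throughout. Each step also shrinks $|I(T)|$ by a factor of at least $\kappa$. After $h$ steps we would have $1\le|I(T)|\le N/\kappa^h<1$. The process therefore stops at a set $T_x$ with $|T_x|<h$. Using \eqref{lp:link}, we obtain
\begin{equation}\label{eq:finger}
X(x,T_x)\subseteq C(T_x)\qquad\text{and}\qquad c^h\,y_{T_x\cup\{v\}}\ge z_{x,\emptyset}\quad\text{for all }v\in X(x,T_x).
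\end{equation}

\textbf{A random deletion.} For each $T$ with $|T|<h$, draw $\theta_T\in(0,1]$ uniformly and independently. Let
\[
S_T:=\{v\in C(T):c^h\,y_{T\cup\{v\}}\ge\theta_T\},\qquad S:=\bigcup_TS_T .
\]
By \eqref{eq:finger}, deleting $S$ removes $x$ whenever $\theta_{T_x}\le z_{x,\emptyset}$. Hence
\begin{equation}\label{eq:removed}
\mathbb E\big[\DC(D)-\DC(D-S)\big]\ge R_{2k}(D).
\end{equation}

\textbf{The size of the deletion.} A nonempty set of at most $h$ people can be written as $T\cup\{v\}$ in at most $2h$ ways. So \eqref{eq:mass} gives $\mathbb E\sum_T|S_T|\le\mu:=2h(cb)^h$. The variables $|S_T|/(w\kappa)$ are independent and lie in $[0,1]$. Since $e^a\le1+2a$ on $[0,1]$,
\[
\mathbb E\exp\Big(\sum_T\frac{|S_T|}{w\kappa}\Big)\le\exp\Big(\frac{2\mu}{w\kappa}\Big).
\]
By Markov's inequality, $|S|\le2\mu+w\kappa\ln(2N)$ except with probability $1/(2N)$. This bound is at most $K$, because $\ln(2N)\le k$ and $\kappa\le2N^{1/h}$.

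No deletion removes more than $N$ elements, so \eqref{eq:removed} yields $R_{2k}(D)\le\DS_K(D)+\frac12$. The lemma follows because $\DS_K(D)$ is an integer.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Privacy:} By Lemma~\ref{lem:sens}, the values $g_j(D)$ lie in $\{0,\dots,N\}$ and are nonincreasing in $j$. For $D'=D-\{p\}$ and $j<2k$, the same lemma gives $g_{j+1}(D)\le g_j(D')\le g_j(D)$. It follows that
\[
g_{j+1}(D_1)\le g_j(D_2)\qquad\text{for all neighboring $D_1,D_2$, in either order.}
\]
Suppose that $\loss_{D_1}(\nu)=i<k$. Then
\[
g_{k+i+1}(D_2)\le g_{k+i}(D_1)\le\nu\le g_{k-i}(D_1)\le g_{k-i-1}(D_2),
\]
so $\loss_{D_2}(\nu)\le i+1$. For $i\ge k$ this conclusion is trivial. Lemma~\ref{lem:em} now shows that $\M$ is $\varepsilon$-DP.

\textbf{Lower and upper bounds:} The outcome $g_k(D)$ has loss $0$. The probability of an outcome with loss $k+1$ is therefore at most $(N+1)e^{-\varepsilon(k+1)/2}\le\beta$. Every other outcome lies between $g_{2k}(D)$ and $g_0(D)$. For $|D|\le N$, this means
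\[
\DC(D)-\lfloor R_{2k}(D)\rfloor\le\M(D)\le\DC(D),
\]
and Lemma~\ref{lem:round} gives \eqref{eq:radius}.

Now let $c=1$. By the definition of $\DC(D;\ell)$, we can assign that many elements to people who hold them, with at most $\ell$ per person. If $x$ is assigned to $v$, then $z_{x,\emptyset}\le z_{x,\{v\}}\le y_{\{v\}}$. Also $\sum_vy_{\{v\}}\le b=4k$ by \eqref{lp:budget}. Thus $R_{2k}(D)\le\DC(D)-\DC(D;\ell)+4k\ell$, which gives the second bound.

\textbf{Computational efficiency:} By Lemma~\ref{lem:cores}(a), there are at most $2^cN$ candidate cores over all elements. We test them in order of decreasing size, and each test is a linear program.

By Lemma~\ref{lem:sparse}, we need only the variables $z_{x,T}$ with $T\subseteq O_x$, the corresponding variables $y_T$, and the constraints for minimal cores. This leaves $O(N(w+1)^{h+1})$ variables and constraints. So each $R_j(D)$ can be computed exactly in time polynomial in $N$ and $k^h$. Appendix~\ref{app:flow} proves the bound for $c=1$.
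\end{proof}

\subsection{The Matching Lower Bound}

In both lower bounds we view a hypergraph as a dataset of width one. The vertices are the people, and each hyperedge is an element held by exactly its members. Then $\DS_K(D)$ is the largest number of hyperedges inside a set of at most $K$ vertices.

\begin{proof}[Proof of Theorem~\ref{thm:dvr}]
Let $a=\lceil\gamma^{-1/2}\rceil+2$. We apply Conjecture~\ref{conj:dvr} with
\[
r=a(a+2),\qquad\alpha=a-1,\qquad\alpha'=a-2,\qquad j=\lceil n^{1/(a-2)}\rceil .
\]
Its condition $j^{a-1}\le n^{a/2}$ holds for large $n$, since $a\ge4$. Set $N=n^a$ and $K=\lfloor n^{1-1/a}\rfloor=\lfloor N^{(a-1)/a^2}\rfloor$. Observe that
\[
\frac{a-1}{a^2}\ge\frac1{a+2}\ge\frac1{\gamma^{-1/2}+5}\ge\sqrt\gamma-5\gamma .
\]
So an algorithm $\M$ that contradicts the theorem has radius $K$.

\textbf{Random case:} The edge probability is $n^{a-r}$. Thus $\mathbb E|D|\le N/(r-1)!$, and $|D|\le N$ with high probability by the Chernoff bound. A fixed set of $K$ vertices spans at most $K^rn^{a-r}\le n^{-2}$ hyperedges in expectation. By independence, it spans at least $K$ of them with probability at most $n^{-2K}$. A union bound over at most $n^K$ sets shows that $\DS_K(D)<n$ with high probability. When both events hold, $\M(D)>\DC(D)-n$ with probability at least $9/10$.

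\textbf{Dense case:} For large $n$ we have $\DS_j(D)\ge j^{a-1}/r\ge nj/r\ge n$. Since $a\gamma>1/(a-2)$, we also have $\varepsilon j\to0$. If $|D|\le N$, Lemma~\ref{lem:benchmark} shows that $\M(D)\le\DC(D)-n$ with probability at least $2/3$.

Answer ``dense'' if $|D|>N$, or if most of $n$ independent runs of $\M$ return at most $\DC(D)-n$. This test runs in polynomial time and is correct with high probability, which contradicts the conjecture.
\end{proof}

\subsection{The Lower Bound Under ETH}

We may assume $\eta<1/10$. Take a formula as in Lemma~\ref{lem:pcp}, with $m$ clauses of three literals each. Call it \emph{far} if every assignment satisfies at most $(1-\xi)m$ clauses. Let $V$ be the set of its $n=3m$ literal occurrences, and assume that $n$ is large.

Two occurrences are \emph{compatible} if they are the same occurrence, or if they lie in different clauses and are not negations of each other. If the formula is satisfiable, then $V$ has a pairwise compatible subset of size $m$. If it is far, then every pairwise compatible subset has size at most $(1-\xi)m$.

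\paragraph{The dataset.} Set
\[
d=\lceil n^{2/3}\rceil,\qquad r=\lfloor n^{1/3-\eta}\rfloor,\qquad j=\lceil\sqrt n\,\rceil,\qquad K=\lfloor e^r\rfloor,\qquad N=2^{5dr}.
\]
Let $\pi=\binom md/\binom nd=3^{-d}e^{-o(d)}$. Create $P=\lceil2j/\pi\rceil$ people, so that $P=3^de^{o(d)}\le e^{2d}$. Give each person $p$ an independent, uniformly random set $\phi(p)\subseteq V$ of size $d$.

Two distinct people $p,p'$ are \emph{adjacent} if every member of $\phi(p)$ is compatible with every member of $\phi(p')$. The elements of $D$ are the $r$-cliques of this graph, each held by its $r$ members. Then $|D|\le rP^r\le N$, and $D$ can be built in time $N^{O(1)}$.

\paragraph{Capturing.} Let $t=\lceil6/\xi\rceil$. Call a set $C\subseteq V$ \emph{small} if $|C|\le(1-\xi/2)m$.

\begin{lemma}\label{lem:partite}
Suppose the formula is far. Let $C_1,\dots,C_t\subseteq V$ be such that every member of $C_i$ is compatible with every member of $C_{i'}$ whenever $i\ne i'$. Then some $C_i$ is small.
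\end{lemma}
\begin{proof}
The occurrences that lie in at least two of the sets are pairwise compatible, so there are at most $(1-\xi)m$ of them. Hence $\sum_i|C_i|\le3m+t(1-\xi)m\le t(1-\xi/2)m$.
\end{proof}

Fix a small set $C$ and a constant $\theta\in(0,1/(2t))$. The probability that $|\phi(p)\setminus C|\le t\theta d$ is at most
\[
\binom d{\lfloor t\theta d\rfloor}\Big(\frac{1-\xi/2}3\Big)^{(1-t\theta)d}.
\]
Choose constants $\theta,\delta>0$, depending only on $\xi$, so that this is at most $3^{-d}e^{-2\delta d}$. Set $A=\lceil3/\delta\rceil$ and $s=\lceil n/(\theta d)\rceil=O(n^{1/3})$.

For a set $Y$ of people, let $U(Y)=\bigcup_{p\in Y}\phi(p)$. Let $\Gamma(Y)$ be the set of occurrences compatible with all of $U(Y)$. We say that a set $Z$ of people \emph{captures} a person $p\notin Z$ if there is a set $C\subseteq V$ such that
\begin{itemize}
\item $C$ is an intersection of $t-1$ sets, each of the form $U(Y)$ or $\Gamma(Y)$ for some $Y\subseteq Z$ with $|Y|\le s$, and
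\item $C$ is small and $|\phi(p)\setminus C|\le t\theta d$.
\end{itemize}

\begin{lemma}[Few People Are Captured]\label{lem:capture}
With probability $1-o(1)$, every set $Z$ of at most $K$ people captures at most $A|Z|$ people.
\end{lemma}
\begin{proof}
If $Z=\emptyset$, the only candidates for $C$ are $\emptyset$ and $V$, so nobody is captured. Now fix $Z$ with $1\le|Z|\le K$, and condition on the sets $\phi(p)$ for $p\in Z$. The number of candidates for $C$ is at most $(2(K+1)^s)^t$. This is $e^{o(d)}$, because $sr=O(n^{2/3-\eta})$.

The people outside $Z$ are now captured independently. The expected number captured is at most
\[
P\cdot e^{o(d)}\cdot3^{-d}e^{-2\delta d}\le e^{-\delta d}.
\]
So the probability that at least $A|Z|$ are captured is at most $e^{-\delta dA|Z|}\le e^{-3d|Z|}$. There are at most $e^{2di}$ sets $Z$ of size $i$, and $\sum_{i\ge1}e^{-di}=o(1)$.
\end{proof}

The next lemma is the main step. It shows that all the cliques among any $K$ people are covered by polynomially many sets, each much smaller than $j$.

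\begin{lemma}[Covering Cliques]\label{lem:cover}
Suppose the formula is far and the event of Lemma~\ref{lem:capture} holds. Let $\sigma=1+4At^3s$. For every set $S$ of at most $K$ people, there are sets $X_p\subseteq S$ of size at most $\sigma$, one for each $p\in S$, such that every clique in $S$ lies in the union of fewer than $t$ of them.
\end{lemma}
\begin{proof}
Let $q=1/(4At)$, and let $Z$ contain each member of $S$ independently with probability $q$. All probabilities in this proof are over $Z$.

\textbf{Ordering the people.} Let $S'\subseteq S$ be nonempty. In expectation, $Z\cap S'$ captures at most $Aq|S'|$ people. So some $p\in S'$ is captured by it with probability at most $Aq$. Capturing requires $p\notin Z$, and therefore
\[
\pr{Z\cap(S'\setminus\{p\})\text{ captures }p}\le\frac{Aq}{1-q}\le\frac1{2t}.
\]
Starting from $S'=S$, place such a person last and repeat on the rest. This gives an order on $S$ that does not depend on the outcome of $Z$. Write $Z_{<p}$ for the members of $Z$ that precede $p$. Then
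\begin{equation}\label{eq:order}
\pr{Z_{<p}\text{ captures }p}\le\frac1{2t}\qquad\text{for all }p\in S .
\end{equation}

\textbf{Defining the sets.} Fix $p'\in S$. Scan the neighbors of $p'$ in $S$ that precede it, in order, while maintaining a set $Y$ that starts empty. Let $Y(p,p')$ be the value of $Y$ just before $p$ is scanned. Call $p$ \emph{novel for $p'$} if
\[
|\phi(p)\setminus U(Y(p,p'))|>\theta d .
\]
Add $p$ to $Y$ if $p$ is novel and $p\in Z$.

Each addition enlarges $U(Y)$ by more than $\theta d$, so there are at most $s$ additions. Whether $p$ is novel depends only on $Z_{<p}$, and so is independent of whether $p\in Z$. Hence $q\sum_p\pr{p\text{ is novel for }p'}\le s$.

Let $X_{p'}$ consist of $p'$ and those earlier neighbors that are novel for $p'$ with probability greater than $1/t^2$. Then $|X_{p'}|\le1+t^2s/q=\sigma$.

\textbf{Cliques of size $t$.} We claim that every clique $p_1<\dots<p_t$ in $S$ has $p_i\in X_{p_{i'}}$ for some $i<i'$. Suppose not. We have $t\cdot\frac1{2t}+\binom t2\frac1{t^2}<1$. So, by \eqref{eq:order} and a union bound, there is an outcome of $Z$ in which no $p_i$ is captured by $Z_{<p_i}$ and no $p_i$ is novel for a later $p_{i'}$. Fix this outcome. Write $Y_{ii'}=Y(p_i,p_{i'})$ for $i<i'$, and define
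\[
C_i:=\bigcap_{i'>i}U(Y_{ii'})\ \cap\ \bigcap_{i'<i}\Gamma(Y_{i'i}).
\]
For $i<i'$ we have $C_i\subseteq U(Y_{ii'})$ and $C_{i'}\subseteq\Gamma(Y_{ii'})$. Lemma~\ref{lem:partite} therefore applies, and some $C_i$ is small.

Every set $Y$ in the definition of this $C_i$ has size at most $s$ and is contained in $Z_{<p_i}$. For $i'<i$, the set $Y_{i'i}$ consists of neighbors of $p_i$, so $\phi(p_i)\subseteq\Gamma(Y_{i'i})$. For $i'>i$, we have $|\phi(p_i)\setminus U(Y_{ii'})|\le\theta d$, because $p_i$ is not novel for $p_{i'}$. Thus $|\phi(p_i)\setminus C_i|\le t\theta d$, and $Z_{<p_i}$ captures $p_i$. This contradiction proves the claim.

\textbf{Arbitrary cliques.} Given a clique in $S$, select its last remaining member $p$, remove the members of $X_p$, and repeat until nothing remains. The selected people form a clique in which nobody belongs to the set of a later member. By the claim, fewer than $t$ people are selected. Their sets cover the original clique.
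\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eth}]
Suppose that $\M$ contradicts the theorem. Since $\ln N=\Theta(n^{1-\eta})$, we have $(\ln N)^{1/3-\eta}=o(r)$, so $\M$ has radius $K$. We also have $j=o(\ln N)$, so $\beta e^{\varepsilon j}\le\frac13$ for both choices of $(\varepsilon,\beta)$. Build $D$, and accept the formula if $\M(D)\le\DC(D)-\binom jr$.

\textbf{Satisfiable formulas:} Fix a pairwise compatible subset of $V$ of size $m$. The number of people whose set $\phi(p)$ lies inside it is binomial with mean at least $2j$. With probability $1-o(1)$ there are at least $j$ such people. They form a clique, so $\DS_j(D)\ge\binom jr$. By Lemma~\ref{lem:benchmark}, we accept with probability at least $\frac23-o(1)$.

\textbf{Far formulas:} By Lemmas~\ref{lem:capture} and~\ref{lem:cover}, with probability $1-o(1)$,
\[
\DS_K(D)\le K^t\binom{t\sigma}r\le\Big(\frac{e^t\,t\sigma}j\Big)^r\binom jr<\binom jr .
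\]
Here we used that $t$ is constant, $\sigma=O(n^{1/3})$, and $j\ge\sqrt n$. By \eqref{eq:radius}, we accept with probability at most $\beta+o(1)\le\frac1{10}+o(1)$.

The test runs in time $N^{O(1)}=2^{O(m^{1-\eta})}$, which contradicts Lemma~\ref{lem:pcp}.
\end{proof}

\section{Implementing the Algorithm with Maximum Flow}\label{app:flow}

Let $c=1$ and $1\le j\le2k$. An element with more than $j$ holders has $\emptyset$ as a $j$-core, so it contributes nothing to $R_j(D)$. Let $E$ be the set of the other present elements. For $x\in E$, the set $O_x$ is the set of its holders.

Chaining \eqref{lp:hit} and \eqref{lp:link} gives $z_{x,\emptyset}\le y_T$ for all $T\subseteq O_x$ with $|T|\le h$. Conversely, if these inequalities hold, we may take $z_{x,T}=z_{x,\emptyset}$ for such $T$ and $z_{x,T}=0$ otherwise. So the program consists of these inequalities and the single constraint \eqref{lp:budget}. Without \eqref{lp:budget}, its feasible region has integral vertices.

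For $E'\subseteq E$, let $\partial E'$ be the family of nonempty sets $T$ with $|T|\le h$ that lie inside $O_x$ for some $x\in E'$. Lagrangian duality gives $R_j(D)=\min_{\lambda\ge0}\Phi(\lambda)$, where
\[
\Phi(\lambda):=\frac{\lambda j}{b-j}+\max_{E'\subseteq E}\Big(|E'|-\lambda\sum_{T\in\partial E'}b^{-|T|}\Big).
\]

To evaluate $\Phi$, build a network as follows. Connect the source to each coalition $T\in\partial E$ with capacity $\lambda b^{-|T|}$. Connect $T$, with unlimited capacity, to each element of $E$ that all its members hold. Connect each element to the sink with capacity $1$. By the max-flow min-cut theorem, the maximum in $\Phi(\lambda)$ equals $|E|$ minus the value of a maximum flow. The network has $O(B)$ edges, where $B:=Nb^h$.

The function $\Phi$ is a maximum of affine functions, so it is convex. Their intercepts are integers in $[0,N]$. Their slopes are multiples of $1/((b-j)b^h)$ and have magnitude $O(B)$. Hence the breakpoints and the minimum value of $\Phi$ are fractions whose numerators and denominators are at most $B^{O(1)}$. Binary search over a grid of mesh $B^{-O(1)}$ approximates the minimum closely enough to identify it exactly, using $O(\log B)$ evaluations.

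After scaling, each evaluation is a maximum flow with polynomially bounded integer capacities. This takes deterministic time $B^{1+o(1)}$ \cite{flow}. Summing over $j$ and adding $O(Nk)$ for the selection step gives the running time $k\cdot(N(4k)^h)^{1+o(1)}$ claimed in Theorem~\ref{thm:main}.

\end{document}
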